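# THE AMOUNT OF INDEPENDENCE NEEDED TO REGULARIZE A MILDLY ILL-POSED EQUATION FROM THE DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear equation $\mathcal Kf=g$ is to be solved from $n$ equally spaced values of $g$, observed with $N(0,\sigma^2)$ errors. The operator is smoothing of Sobolev order $m\ge1$, in a sense specified below; $m$-fold integration is an example. Of the joint law of the errors we assume only that any $k$ of them are independent, and we measure mean square error under the least favorable such law. When the smoothness of $f$ is known, the best rate of convergence is the same for all $k\ge2$. When it is unknown, we find the best attainable rates for every $k$, and show that they are attained by a truncated expansion, cross-validated over a suitable range. An estimator of $f$ which is of optimal order for all degrees of smoothness exists if and only if $k\ge4\lceil 2m+1\rceil$. Wahba's regularized solution, computed at the actual unrestricted minimizer of her cross-validation function, converges if and only if $\lfloor k/4\rfloor>2m$. For numerical differentiation, both results say that twelve-wise independence is enough and eleven-wise independence is not.

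## 1. Introduction.

Let $\mathcal K$ be a linear operator from a real Hilbert space $\mathcal H$ to functions on $[0,1]$. We wish to solve $\mathcal Kf=g$, given

$$y_i=g(i/n)+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The regularized solution $f_\lambda$ minimizes $\frac1n\sum_i[(\mathcal Kh)(i/n)-y_i]^2+\lambda\|h\|^2$. Wahba [17] proposed to use the minimizer $\hat\lambda$ of a weighted, or generalized, cross-validation function $V(\lambda)$. She assumed of the errors only that they are uncorrelated, with mean zero and a common variance. When the eigenvalues of $\mathcal K^*\mathcal K$ decay like $\nu^{-2m}$ and $g$ is very smooth, she obtained, subject to certain spectral approximations,

$$E\|f_{\lambda^*}-f\|^2=O(n^{-2m/(4m+1)}), \tag{1.2}$$

where $\lambda^*$ minimizes $EV(\lambda)$. But $\lambda^*$ depends on $f$. We ask what must be true of the errors for $\hat\lambda$, or for any method using only the data, to do as well as a choice based on knowledge of $f$.

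Earlier work lies mostly at two extremes. Results on deterministic parameters need only second moments [1, 4, 13, 17]. Results on parameters computed from the data use full independence or joint normality [3, 5, 6, 7, 11, 12]. The closest of these are by Li and Werner [11], who obtain mean square rates for $f$ by unbiased risk estimation in Gaussian white noise of known level, and by Jahn and Kirilin [5], who obtain bounds in probability for cross-validated truncation with independent, identically distributed errors.

We determine what happens in between. For $k\ge2$, let $\mathcal G_k$ be the set of laws of $(\epsilon_1,\dots,\epsilon_n)$ under which any $k$ of the errors are independent $N(0,\sigma^2)$ variables. All of these laws are white noise in the sense of [17], and all give the same $EV(\lambda)$. Throughout,

$$j=\lfloor k/4\rfloor .$$

If $f$ has smoothness $\beta$, then about $d_\beta=n^{1/(2\beta+2m+1)}$ of its Fourier coefficients should be estimated, and the optimal mean square error is of order $\rho_\beta=d_\beta^{2m+1}/n$. Under hypotheses (1)–(3) of Section 2, with the worst case taken over the smoothness class and over $\mathcal G_k$, our results are as follows.

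**Theorems 1 and 2, briefly.** For $0<\beta\le m$, Wahba's estimator $f_{\hat\lambda}$ has mean square error of exact order $\rho_\beta+n^{2m-j}$.

**Theorems 1 and 3, briefly.** Let $0<\alpha<\beta$. Among all estimators which are of optimal order at smoothness $\alpha$, the best mean square error at smoothness $\beta$ is of exact order
$$\rho_\beta+\rho_\alpha d_\alpha^{-j}.$$
It is attained by cross-validation over truncated expansions with at most $\lceil d_\alpha\rceil$ terms. If $\beta\le m$, it is also attained by cross-validated regularization with the corresponding lower bound on $\lambda$.

Thus the independence that is needed grows with the degree of ill-posedness. If $2m$ is an integer, then (1.2) holds for $\hat\lambda$ exactly when $k\ge8m+4$. For smaller $k$, no estimator is of optimal order for every $\beta$, even if $\sigma$ is known.

The reason is that $k$-wise independent errors can imitate a signal in $D$ Fourier coefficients with probability of order $D^{-j}$, and no more. Fitting this false signal costs $D^{2m+1}/n$. The main task is to construct errors which achieve this probability and are exactly normal and exactly $k$-wise independent. This is done in Lemma 5.

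That rare events can prevent adaptation in mean square is known from the estimation of linear functionals [2, 10] and of sparse vectors in correlated noise [8]. Our construction uses a correction principle of O'Donnell and Zhao [15], and a second moment calculation of the kind used for low-degree likelihood ratios [9].

## 2. The approximate solutions. The cross-validation function.

The variance is fixed, and our estimators do not use it. By a change of scale we take $\sigma=1$. The letters $c,C$ denote positive constants which do not depend on $n$ or on the error law, and $\asymp$ means equality up to such constants. All statements are for sufficiently large $n$. The Euclidean norm is $|\cdot|$.

Regard $\mathcal K$ as a map into $\mathcal L_2[0,1]$ and put $T=\mathcal K^*\mathcal K$. Define
$$Sh=((\mathcal Kh)(i/n))_{i=1}^n,\qquad Q_n=SS^*,\qquad T_n=S^*S/n .$$
The matrix $Q_n$ is that of [17]. We suppose that, for some real $m\ge1$,

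(1) $\mathcal K$ is one-to-one and bounded from $\mathcal H$ into the Sobolev space $W_2^m[0,1]$;

(2) the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $T$ satisfy $\lambda_\nu\asymp\nu^{-2m}$;

(3) the least eigenvalue of $Q_n$ is at least $cn^{1-2m}$.

These hold for periodic convolution on $\mathcal L_2$ when the Fourier coefficients of the kernel have modulus $\asymp(1+|\nu|)^{-m}$; in that case $Q_n$ is a circulant. For integer $m$ they also hold for $m$-fold integration on $\mathcal L_2$, and for the identity on $\mathcal H=W_2^m$. To check (3) in these two cases, interpolate $x\in\mathbb R^n$ by disjoint bumps of width $1/n$. This gives $x'Q_n^{-1}x=\min\{\|h\|^2:Sh=x\}\le Cn^{2m-1}|x|^2$.

Let $e_\nu$ be the orthonormal eigenvectors of $T$, and let $\mathcal H_d=\operatorname{span}\{e_1,\dots,e_d\}$. The smoothness classes are
$$F_\beta(R)=\Big\{f:\sum_\nu\lambda_\nu^{-\beta/m}\langle f,e_\nu\rangle^2\le R^2\Big\},\qquad\beta>0 .$$
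Wahba's very smooth functions correspond to $\beta=m$.

It costs nothing to treat all the norms $\|h\|_\theta=\|T^{\theta/2}h\|$, $0\le\theta\le1$. The value $\theta=0$, used in Section 1, gives the error in $f$, and $\theta=1$ gives the $\mathcal L_2$ error in $g$. Put
$$a=2m(1-\theta)+1,\qquad d_\beta=n^{1/(2\beta+2m+1)},\qquad\rho_\beta=d_\beta^a/n .$$

We first derive inequalities which take the place of the approximations in [17]. Let $q=\mathcal Kh$. By (1) and Sobolev interpolation,
$$\|q'\|_{\mathcal L_2}\le C\big(d\|q\|_{\mathcal L_2}+d^{1-m}\|h\|\big),\qquad d>0. \tag{2.1}$$
By elementary calculus,
$$\big|\,n^{-1/2}|Sh|-\|q\|_{\mathcal L_2}\big|\le\frac{\|q'\|_{\mathcal L_2}}n,\qquad\sup q^2\le\|q\|_{\mathcal L_2}^2+2\|q\|_{\mathcal L_2}\|q'\|_{\mathcal L_2}. \tag{2.2}$$
Taking $d$ to be a small multiple of $n$ gives
$$c(T+\lambda)\le T_n+\lambda\le C(T+\lambda),\qquad\lambda\ge n^{-2m}. \tag{2.3}$$
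By (2.3), (2), (3) and the minimax principle, the eigenvalues $\mu_1\ge\dots\ge\mu_n$ of $Q_n/n$ satisfy $\mu_\nu\asymp\nu^{-2m}$.

If $h\in\mathcal H_d$, then $\|h\|\le Cd^m\|q\|_{\mathcal L_2}$, and so $\|q'\|_{\mathcal L_2}\le Cd\|q\|_{\mathcal L_2}$. Hence there is a $c_0\in(0,\frac12]$, depending only on $\mathcal K$, such that for $h\in\mathcal H_d$ and $d\le c_0n$,
$$|Sh|^2\asymp n\|\mathcal Kh\|_{\mathcal L_2}^2,\qquad\max_i(Sh)_i^2\le\frac{Cd}n|Sh|^2,\qquad n\|h\|^2\le Cd^{2m}|Sh|^2. \tag{2.4}$$
Finally, $T^\theta\le\lambda^{\theta-1}(T+\lambda)$ and (2.3) give, for all $h\in\mathcal H$,
$$n\|h\|_\theta^2\le CD^{a-1}\big(|Sh|^2+nD^{-2m}\|h\|^2\big),\qquad1\le D\le n. \tag{2.5}$$

We use two families of approximate solutions, corresponding to the two filters discussed in [17, Section 2]. In each, the vector of fitted values is $Ay$, where $A=\sum_\nu\psi_\nu u_\nu u_\nu'$ and the orthonormal basis $\{u_\nu\}$ is common to the family. Each member is assigned a *dimension* $d$.

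**I. Regularization.** The members are the $f_\lambda$, $0\le\lambda\le\infty$, with the end points defined by continuity. The $u_\nu$ are the eigenvectors of $Q_n$, $\psi_\nu=\mu_\nu/(\mu_\nu+\lambda)$, and $d=\min(n,\lambda^{-1/2m})$.

**II. Truncation.** The members are the least squares solutions in $\mathcal H_d$, for integers $0\le d\le c_0n$. The $u_\nu$ are obtained by orthonormalizing the $Se_\nu$, $\nu\le c_0n$, and completing the basis. Here $\psi_\nu=1$ for $\nu\le d$, and $\psi_\nu=0$ otherwise.

Write $\tilde y_\nu,\tilde g_\nu,\tilde\epsilon_\nu$ for the coordinates of $y,Sf,\epsilon$ in the basis $\{u_\nu\}$, and put $\bar\psi=\frac1n\sum\psi_\nu$. The cross-validation function is
$$V=\frac{\frac1n|(I-A)y|^2}{[\frac1n\operatorname{Trace}(I-A)]^2}=\frac1n\sum_\nu w_\nu^2\tilde y_\nu^2,\qquad w_\nu=\frac{1-\psi_\nu}{1-\bar\psi}.$$
In family I, $w_\nu=(\mu_\nu+\lambda)^{-1}/\frac1n\sum_l(\mu_l+\lambda)^{-1}$, which extends continuously to $[0,\infty]$.

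Let $N$ be an integer, with $N\le n$ in family I and $N\le c_0n$ in family II. We denote by $\hat f_N$ any measurably chosen minimizer of $V$ among the members with $d\le N$, and by $\hat d$ its dimension. Wahba's estimator $f_{\hat\lambda}$ is $\hat f_n$ in family I.

**Lemma 1.** *In either family, $\psi_\nu$ is nonincreasing in $\nu$, $w_\nu$ is nondecreasing in $\nu$, and $\sum w_\nu=n$. Moreover:*

(i) *$\psi_\nu\le C\min(1,(d/\nu)^{2m})$, and so $\sum\psi_\nu\le Cd$.*

(ii) *$1-\psi_\nu\le w_\nu\le1+Cd/n$.*

(iii) *$\sum(w_\nu-1)^2\ge cd-1$.*

(iv) *Let the superscript $0$ refer to the member with $\lambda=D^{-2m}$ (family I) or $d=D$ (family II), where $1\le D\le N$. Every member with $\psi\ge\psi^0$ satisfies $w_\nu\le C(1-\psi^0_\nu)$.*

**Proof.** Only (ii)–(iv) for family I need comment. Since $\mu_l\le C\mu_n$ for $l\ge n/2$,
$$w_\nu\le C\,\frac{\mu_n+\lambda}{\mu_\nu+\lambda}\le C. \tag{2.6}$$
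The lower bound in (ii) is clear. The upper bound follows from $w_\nu\le1+2\bar\psi$ if $\bar\psi\le\frac12$, and from (2.6) if $\bar\psi>\frac12$.

Next, (2.6) gives $w_\nu\le C(\nu/d)^{2m}$. Hence $w_\nu\le\frac12$ for $\nu\le cd$, which proves (iii). The fraction in (2.6) is nondecreasing in $\lambda$, and $\mu_n\le CD^{-2m}$, which proves (iv). ∎

## 3. Asymptotic properties of the cross-validated solution.

**Theorem 1.** *Suppose (1)–(3) hold and the errors have a law in $\mathcal G_k$. Let $f\in F_\beta(R)$ and $N\ge d_\beta$, where $0<\beta\le m$ in family I and $\beta>0$ in family II. Then, uniformly in $f$ and in the error law:*

(a) *$P\{\|\hat f_N-f\|_\theta^2>CD^a/n\}\le CD^{-j}$ for all integers $D$ with $d_\beta\le D\le N$;*

(b) *$E\|\hat f_N-f\|_\theta^2\le C(\rho_\beta+N^{a-j}/n)$.*

*Further, without any smoothness assumption:*

(c) *if $j>2m$, then $\sup_{\mathcal G_k}E\|f_{\hat\lambda}-f\|^2\to0$ for every $f\in\mathcal H$.*

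We prepare the proof with two deterministic lemmas. Fix an integer $D$ with $1\le D\le N$, and put $\lambda^0=D^{-2m}$. Let $f^D$ be the orthogonal projection of $f$ on $\mathcal H_D$, and define
$$b_D=n(\lambda^0)^2\langle f,(T+\lambda^0)^{-1}f\rangle\quad\text{(I)},\qquad b_D=n\lambda^0\|f-f^D\|^2\quad\text{(II)}.$$
For $f\in F_\beta(R)$, with $\beta\le m$ in family I, we have $b_D\le CnD^{-2m-2\beta}$. Hence, for $D\ge d_\beta$,
$$b_D\le CD. \tag{3.1}$$
This is the only property of $f$ that will be used. It implies
$$|(I-A^0)Sf|^2\le CD. \tag{3.2}$$
Indeed, the left side is at most $n(\lambda^0)^2\langle f,(T_n+\lambda^0)^{-1}f\rangle$ in family I and at most $|S(f-f^D)|^2$ in family II, and (2.3) applies to both. Put
$$Z_D=\sum_\nu\big[\min(1,(D/\nu)^{2m})+D/n\big]\tilde\epsilon_\nu^2 .$$
The weights here are nonincreasing, are at most $2$, and have sum at most $3D$.

**Lemma 2.** *If (3.1) holds and $\hat d\le LD$, then $n\|\hat f_N-f\|_\theta^2\le CD^{a-1}(D+Z_D)$, where $C$ may depend on $L$.*

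**Proof.** Let $A,\psi,V$ refer to the selected member. We first show that
$$|Ay-Sf|^2\le C(D+Z_D). \tag{3.3}$$
If $\psi\ge\psi^0$, this follows from (3.2) and Lemma 1(i). The same argument gives (3.3) for $A^0$.

Otherwise $\psi\le\psi^0$, and $(\psi_\nu^0-\psi_\nu)^2\le(1-\psi_\nu)^2-(1-\psi_\nu^0)^2$. Since $|(I-A)y|^2\le nV\le nV^0$, we obtain
$$|(A^0-A)y|^2\le nV^0-|(I-A^0)y|^2\le2\bar\psi^0\,nV^0\le\frac{CD}n\,|(I-A^0)y|^2,$$
using Lemma 1(i) and (iv). The right side is at most $C(D/n)(D+|\epsilon|^2)\le C(D+Z_D)$. This proves (3.3).

By (2.5), it remains to show that $n\lambda^0\|\hat f_N-f\|^2\le C(D+Z_D)$. In family II, $\hat f_N-f^D$ lies in $\mathcal H_{\max(\hat d,D)}$. Apply the last inequality of (2.4) to it, and use (3.3), (3.1) and $|S(f-f^D)|^2\le CD$.

In family I, let $\Pi$ be the spectral projection of $T_n$ for $[0,\lambda^0)$. Then
$$n\lambda^0\|(I-\Pi)(\hat f_N-f)\|^2\le|Ay-Sf|^2,\qquad n\lambda^0\|\Pi f\|^2\le Cb_D .$$
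Also $\|\Pi(\hat f_N-f)\|\le\|\Pi f\|+\|h\|$, where $h$ is the regularized solution with parameter $\hat\lambda$ and data $\epsilon$. Because $\hat d\le LD$ and $\mu_\nu\ge cn^{-2m}$, we have $\mu_\nu+\hat\lambda\ge c(\mu_\nu+\lambda^0)$. Therefore
$$n\lambda^0\|h\|^2=\sum_\nu\frac{\lambda^0\mu_\nu\tilde\epsilon_\nu^2}{(\mu_\nu+\hat\lambda)^2}\le C\sum_\nu\psi_\nu^0\tilde\epsilon_\nu^2\le CZ_D.\qquad∎$$

The selected dimension is controlled by the cumulative periodogram of the errors. An event of this kind is used for truncation in [5]. For $0<\eta\le1$, put
$$M_r=\sum_{\nu\le r}(\tilde\epsilon_\nu^2-1),\qquad\Omega_D=\{|M_r|\le\eta(r+D)\text{ for all }r\le n\}.$$

**Lemma 3.** *Suppose (3.1) holds. There are constants $\eta$ and $L$, independent of $n$ and $D$, such that $Z_D\le CD$ and $\hat d\le LD$ on $\Omega_D$.*

**Proof.** On $\Omega_D$, summation by parts gives, for any $p_1\ge\dots\ge p_n\ge0$,
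$$\Big|\sum p_\nu(\tilde\epsilon_\nu^2-1)\Big|\le\eta\Big(\sum p_\nu+Dp_1\Big). \tag{3.4}$$
Hence $Z_D\le CD$. For any member, Lemma 1(ii) gives $(w_\nu-1)^2\le\psi_\nu+Cd/n$. Hence
$$\sum(w_\nu-1)^2\le Cd,\qquad\sum(w_\nu-1)^2\tilde\epsilon_\nu^2\le C(d+D). \tag{3.5}$$
Since $\sum w_\nu=n$,
$$\sum(w_\nu^2-1)\tilde\epsilon_\nu^2=\sum(w_\nu-1)^2+(w_n^2-1)M_n-\sum(w_n^2-w_\nu^2)(\tilde\epsilon_\nu^2-1).$$
Now $\sum(w_n^2-w_\nu^2)\le n(w_n^2-1)\le Cd$. By (3.4), the last two terms are therefore at most $C\eta(d+D)$ in absolute value. For $\eta$ small enough, Lemma 1(iii) and (3.5) yield
$$cd-CD\le\sum(w_\nu^2-1)\tilde\epsilon_\nu^2\le C(d+D). \tag{3.6}$$

Suppose the selected member has $\hat d>D$, so that $\psi\ge\psi^0$. By Lemma 1(iv) and (3.2), $\sum(w_\nu+w_\nu^0)^2\tilde g_\nu^2\le CD$. Expand $\tilde y_\nu^2=(\tilde g_\nu+\tilde\epsilon_\nu)^2$, and bound the cross term by the Schwarz inequality and (3.5). With (3.6) this gives
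$$0\ge n(V-V^0)=\sum(w_\nu+w_\nu^0)(w_\nu-w_\nu^0)\tilde y_\nu^2\ge c\hat d-CD-C\sqrt{D(\hat d+D)} .$$
It follows that $\hat d\le LD$. ∎

**Proof of Theorem 1.** Let $j\ge1$. Whittle's inequality [18] states that, for independent errors with mean $0$, variance $1$ and bounded moments of order $4j$, every symmetric matrix $B$ satisfies
$$E(\epsilon'B\epsilon-\operatorname{Trace}B)^{2j}\le C(\operatorname{Trace}B^2)^j. \tag{3.7}$$
The left side is the expectation of a polynomial of degree $4j\le k$. Thus (3.7) holds throughout $\mathcal G_k$.

Let $D\ge8/\eta$, $r_0=0$ and $r_{l+1}=\min(n,r_l+\lceil\eta(r_l+D)/4\rceil)$, stopping at $n$. Since $M_r+r$ is nondecreasing, $\Omega_D$ occurs whenever $|M_{r_l}|\le\eta(r_l+D)/4$ for all $l$. The numbers $r_l+D$ grow geometrically, apart from the last. By (3.7) and Markov's inequality,
$$P(\Omega_D^c)\le C\sum_l(r_l+D)^{-j}\le CD^{-j}.$$
The final bound is trivial for $j=0$. Lemmas 2 and 3 now give (a).

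Put $\ell=n\|\hat f_N-f\|_\theta^2$. Lemma 2 with $D=N$ shows that always
$$\ell\le CN^a+CN^{a-1}(Z_N-4N)_+ .$$
We have $EZ_N\le3N$ and, for $j\ge1$, $E(Z_N-EZ_N)^{2j}\le CN^j$. Hence $E(Z_N-4N)_+\le CN^{1-j}$ for all $j\ge0$. Integrating (a) up to the level $CN^a$ gives
$$E\ell\le C\Big(d_\beta^a+\int_{d_\beta}^NJ^{a-1-j}\,dJ+N^{a-j}\Big)\le C(d_\beta^a+\log n+N^{a-j}).$$
Since $\log n\le Cd_\beta^a$, this proves (b).

For any $f\in\mathcal H$, $\lambda\langle f,(T+\lambda)^{-1}f\rangle\to0$ as $\lambda\to0$. So for fixed $\gamma>0$ and large $n$, we have $b_D\le D$ for all $D\ge\gamma n^{1/(2m+1)}$. Repeat the argument with this number in place of $d_\beta$, and with $\theta=0$ and $N=n$. The result is
$$E\|f_{\hat\lambda}-f\|^2\le C\big(\gamma^{2m+1}+n^{-1}\log n+n^{2m-j}\big),$$
with $C$ independent of $\gamma$. This proves (c). ∎

For Wahba's estimator, the term $n^{2m-j}$ cannot be removed.

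**Theorem 2.** *Suppose (1)–(3) hold. There are error laws in $\mathcal G_k$, one for each $n$, such that for every $f\in\mathcal H$ and all large $n$,*
$$P\{\|f_{\hat\lambda}-f\|^2\ge cn^{2m}\}\ge cn^{-j}.$$

For a function $\varphi$ on $\{-1,1\}^n$, write $\hat\varphi(I)=E\,\varphi(s)\prod_{i\in I}s_i$, where $s$ is uniformly distributed. The next lemma is a variant of the argument for [15, Theorem 1.1].

**Lemma 4.** *Let $\varphi\ge0$ and $\sum_{|I|\le k}\hat\varphi(I)^2\le b^2$, where $b>0$. There is a law on $\{-1,1\}^n$ under which any $k$ signs are independent and uniform, and whose density with respect to the uniform law is at least $\varphi/(e^kb)$.*

**Proof.** Every polynomial $q$ of degree at most $k$ satisfies $(Eq^2)^{1/2}\le e^kE|q|$ [14, Theorem 9.22]. Hence $|E\varphi q|\le e^kb\,E|q|$. By the Hahn–Banach theorem there is a $\varphi_1$ with $|\varphi_1|\le e^kb$ and $\hat\varphi_1(I)=\hat\varphi(I)$ for $|I|\le k$. The required density is $1+(\varphi-\varphi_1)/(e^kb)$. Choosing the $\varphi_1$ of least mean square makes this density a measurable function of $\varphi$. ∎

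**Proof of Theorem 2.** Since $\mathcal G_{4j+3}\subset\mathcal G_k$, we may suppose $k=4j+3$. Divide the indices into consecutive triples, with at most two left over. For the $l$th triple let $\chi_l(s)$ be the sum of the three products of two of its signs. Thus $\chi_l=3$ if the signs agree, and $\chi_l=-1$ otherwise. Put
$$\varphi=\prod_l(1+\chi_l)+3^{2j+1}\prod_l(1-\chi_l/3).$$
Both products are nonnegative.

The coefficient $\hat\varphi(I)$ vanishes unless $I$ consists of one pair from each of $r$ triples, for some $r$. It then equals $1+3^{2j+1}(-1/3)^r$, which is zero for $r=2j+1$. Hence $\sum_{|I|\le k}\hat\varphi(I)^2\le Cn^{2j}$. Lemma 4 gives $k$-wise independent uniform signs with density at least $cn^{-j}\prod_l(1+\chi_l)$. (Compare [16].)

Put $\epsilon_i=s_i|\xi_i|$, where the $\xi_i$ are standard normal and independent of each other and of $s$. This law is in $\mathcal G_k$. It dominates $cn^{-j}P_+$, where under $P_+$ the triples are independent and the three errors of each triple share one uniform sign. It suffices to show that the event in the theorem has $P_+$-probability tending to one.

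Under $P_+$ the covariance matrix is $I+\frac2\pi J$, where $J$ has ones in the off-diagonal positions within triples and zeros elsewhere. Thus
$$1-2/\pi\le E\tilde\epsilon_\nu^2\le3,\qquad\sum E\tilde\epsilon_\nu^2=n .$$
Independence of the triples gives $\operatorname{Var}(\epsilon'B\epsilon)\le C\operatorname{Trace}B^2$. So a quadratic form of bounded operator norm differs from its mean by $o_P(n)$.

The eigenvector $u_\nu$ equals $Sh$ for an $h$ with $\|h\|^2=1/(n\mu_\nu)$. For $q=\mathcal Kh$, (2.3) and (2.1) give $\|q\|_{\mathcal L_2}^2\le C/n$ and $\|q'\|_{\mathcal L_2}^2\le C\nu^2/n$. Therefore
$$\sum_i(u_\nu(i+1)-u_\nu(i))^2\le C\nu^2/n^2,\qquad\max_iu_\nu(i)^2\le C\nu/n .$$
Now $2-u_\nu'Ju_\nu$ is the sum of the squared differences of $u_\nu$ within triples, plus twice the squares of the left-over entries. It is thus at most $C\nu/n$. Since $1+4/\pi>2.25$, there is a $c_1>0$ with $E\tilde\epsilon_\nu^2\ge2.25$ for $\nu\le c_1n$.

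Take $\lambda'=(\gamma n)^{-2m}$. For this parameter $\bar\psi\asymp\gamma$, while $\sum_{\nu>c_1n}\psi_\nu\le C\gamma^2n$. For a small fixed $\gamma$, therefore,
$$E|(I-A)\epsilon|^2\le n-\sum\psi_\nu E\tilde\epsilon_\nu^2\le n(1-2.2\bar\psi).$$
The signal is negligible, because $|(I-A)Sf|^2\le n\lambda'\|f\|^2=o(n)$. Hence, for some $c_2>0$,
$$V(\lambda')\le\frac{1-2.2\bar\psi}{(1-\bar\psi)^2}+o_P(1)\le1-c_2+o_P(1).$$

Next take $\lambda''=(\gamma'n)^{-2m}$, with matrix $A''$. Simultaneously for all $\lambda\ge\lambda''$,
$$V(\lambda)\ge\tfrac1n|(I-A'')y|^2\ge1-C\gamma'-o_P(1).$$
Fix $\gamma'$ with $C\gamma'<c_2$. Then $\hat\lambda<\lambda''$ with probability tending to one.

Since $\|f_\lambda\|$ is nonincreasing in $\lambda$, on this event
$$\|f_{\hat\lambda}-f\|\ge\Big(\frac1n\sum_\nu\frac{\mu_\nu\tilde\epsilon_\nu^2}{(\mu_\nu+\lambda'')^2}\Big)^{1/2}-2\|f\|.$$
The coefficients $\mu_\nu/(\mu_\nu+\lambda'')^2$ are at most $Cn^{2m}$, and are at least $cn^{2m}$ for $\nu\ge n/2$. So the quantity in parentheses exceeds $cn^{2m}$ with probability tending to one. ∎

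## 4. Other methods.

We now consider arbitrary estimators $\delta_n:\mathbb R^n\to\mathcal H$. They are required only to be measurable, and may depend on $\sigma$, $k$ and the classes under study.

**Theorem 3.** *Suppose (1)–(3) hold, and fix $k\ge2$, $\alpha>0$ and $R>0$.*

(a) *With independent normal errors, every estimator has $\sup_{F_\alpha(R)}E\|\delta_n-f\|_\theta^2\ge c\rho_\alpha$.*

(b) *There are laws $P_n\in\mathcal G_k$, not depending on the estimator, with the following property. Suppose that $\sup_{F_\alpha(R)}E\|\delta_n-f\|_\theta^2=O(\rho_\alpha)$ with independent normal errors. Then for some $c>0$, all large $n$, and every $f\in F_\alpha(R/2)$,*
$$P_n\{\|\delta_n-f\|_\theta^2\ge\rho_\alpha\}\ge c\,d_\alpha^{-j}.$$

Part (b) applies however smooth $f$ may be. It matches the probability bound of Theorem 1(a) at $D\asymp d_\alpha$. The proof rests on the following construction.

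**Lemma 5.** *Fix $k$, $t\ge1$ and $C_0$, and let $d=d(n)\ge1$ satisfy $d^3/n\to0$. Let $U$ be an $n\times d$ matrix with orthonormal columns, whose rows have squared length at most $C_0d/n$. Let $P^*$ be the law of $\sqrt{td}\,U\omega+\xi$, where $\omega$ is uniform on the unit sphere of $\mathbb R^d$ and $\xi$ is an independent standard normal vector in $\mathbb R^n$. For large $n$ there are $P\in\mathcal G_k$ and a Borel set $\mathcal E$ with $P^*(\mathcal E)\ge\frac34$, such that*
$$P(B)\ge c\,d^{-j}P^*(B\cap\mathcal E)\quad\text{for all Borel sets }B.$$
*The constant $c$ depends only on $k,t,C_0$.*

**Proof.** We may suppose $k=4j+3$. The absolute values of the errors will be left independent, and Lemma 4 will be applied to their signs. The Fourier coefficients of order $4j+2$ of the density of $P^*$ are too large for this purpose. We cancel them by adding a normal density with reduced variance in the range of $U$.

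*The function $\varphi$.* Densities and $\mathcal L_2$ norms refer to the standard normal law on $\mathbb R^n$. For a real or purely imaginary vector $v$, put
$$\mathsf e_v(x)=\exp\Big(\sum v_ix_i-\tfrac12\sum v_i^2\Big).$$
Its $\mathcal L_2$ norm is $e^{|v|^2/2}$. For a real or purely imaginary number $\zeta$, put $L_\zeta=E_\omega\,\mathsf e_{\zeta U\omega}$. The density of $P^*$ is $L_{\sqrt{td}}$. If $G$ is standard normal in $\mathbb R^d$, a Gaussian integral gives
$$E\,L_{\mathrm i|G|/2}(x)=(4/3)^{d/2}\exp(-|U'x|^2/6)>0 .$$

Let $\tau$ be the unit mass at $\sqrt{td}$ plus $\kappa$ times the law of $\mathrm i|G|/2$, where
$$\kappa=(4td)^{2j+1}/E|G|^{4j+2}\le(4t)^{2j+1}.$$
Put $\varphi=\int L_\zeta\,d\tau(\zeta)$. Then $\varphi$ is real and even, and $\varphi\ge L_{\sqrt{td}}$. Moreover, for $0\le l\le k$,
$$\int\zeta^{4j+2}d\tau=0,\qquad\int|\zeta|^ld\tau\le Cd^{l/2},\qquad\int e^{|\zeta|^2}d\tau=e^{td}+\kappa2^{d/2}\le e^{Cd}. \tag{4.1}$$
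The last bound justifies the interchanges of integration below.

*Its Fourier coefficients.* Write $x_i=s_ir_i$ with $r_i=|x_i|$, and let $\hat\varphi(I;r)$ be the Fourier coefficients in $s$ for fixed $r$. Put
$$W_l=E_r\sum_{|I|=l}\hat\varphi(I;r)^2 .$$
We claim that
$$W_0\le C,\qquad\sum_{l\le k}W_l\le Cd^{2j}. \tag{4.2}$$

The coefficient of $\mathsf e_v$ at $I$ is $e^{-\sum v_i^2/2}\prod_{i\in I}\sinh(v_ir_i)\prod_{i\notin I}\cosh(v_ir_i)$. Integrating one coordinate at a time gives
$$E_r\,\hat{\mathsf e}_v(I;r)\,\hat{\mathsf e}_{\tilde v}(I;r)=\prod_{i\in I}\sinh(v_i\tilde v_i)\prod_{i\notin I}\cosh(v_i\tilde v_i).$$
Consequently, with $\tilde\omega$ an independent copy of $\omega$,
$$W_l=\iint E_{\omega,\tilde\omega}\,\Gamma_l\;d\tau(\zeta)\,d\tau(\tilde\zeta),$$
where $\Gamma_l$ is the coefficient of $z^l$ in
$$\prod_i(\cosh b_i+z\sinh b_i),\qquad b_i=\zeta\tilde\zeta\,(U\omega)_i(U\tilde\omega)_i. \tag{4.3}$$
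Put $X=\sum b_i=\zeta\tilde\zeta\langle\omega,\tilde\omega\rangle$ and $Y=\sum|b_i|^2$. We compare $\Gamma_l$ with $X^l/l!$.

First consider the region $|\zeta|^2+|\tilde\zeta|^2>\Lambda d$. There both $|\Gamma_l|$ and $|X|^l/l!$ are at most
$$e^{\sum|b_i|}\le e^{|\zeta\tilde\zeta|}\le e^{|\zeta|^2+|\tilde\zeta|^2-\Lambda d/2}.$$
By (4.1), the integrals over this region are at most $1$ if $\Lambda$ is a large enough constant.

On the remaining region $|\zeta\tilde\zeta|\le\Lambda d$, so $Y\le\Lambda^2C_0d^3/n\to0$. For $|z|\le1$ and small $b$ we have $\log(\cosh b+z\sinh b)=zb+O(|b|^2)$. The product (4.3) is therefore $e^{zX}(1+O(Y))$. Cauchy's estimate on the circle $|z|=1/(1+|X|)$ yields
$$|\Gamma_l-X^l/l!|\le C(1+|X|)^lY .$$

For any $v\in\mathbb R^d$ and fixed $p$, $E|\langle v,\omega\rangle|^p\le C|v|^pd^{-p/2}$. Hence on this region $E(1+|X|)^{2l}\le Cd^l$. By Minkowski's inequality and the bound on the rows of $U$,
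$$(EY^2)^{1/2}\le\Lambda^2d^2\sum_iE(U\omega)_i^4\le Cd^2/n\le C/d .$$
The Schwarz inequality now gives
$$W_l=\frac{E\langle\omega,\tilde\omega\rangle^l}{l!}\Big(\int\zeta^ld\tau\Big)^2+O(d^{l/2-1}+1).$$
By (4.1), the first term is $O(d^{l/2})$, and it vanishes for $l=4j+2$. Since $\varphi$ is even, $W_l=0$ for odd $l$. This proves (4.2).

*The law $P$.* Let $\mathcal E$ be the set of $x$ whose vector $r$ of absolute values satisfies
$$\sum_{|I|\le k}\hat\varphi(I;r)^2\le\Lambda_1^2d^{2j}.$$
By (4.2), its complement has standard normal probability at most $C/\Lambda_1^2$. Therefore
$$P^*(\mathcal E^c)\le E\big[\hat\varphi(\emptyset;r)1_{\mathcal E^c}\big]\le CW_0^{1/2}/\Lambda_1\le\tfrac14$$
for a large enough constant $\Lambda_1$.

Under $P$, let the $r_i$ be the absolute values of independent standard normal variables. Given $r$, draw the signs by Lemma 4, with $b=\Lambda_1d^j$, if $r$ satisfies the condition defining $\mathcal E$. Otherwise draw them uniformly. Given $r$, any $k$ signs are independent and uniform, so $P\in\mathcal G_k$. On $\mathcal E$, the density of $P$ is at least $L_{\sqrt{td}}/(e^k\Lambda_1d^j)$. ∎

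**Proof of Theorem 3.** For an integer $t\ge1$, put
$$d=\lfloor c_3(n/t)^{1/(2\alpha+2m+1)}\rfloor,\qquad\mathcal H'=\operatorname{span}\{e_{d+1},\dots,e_{2d}\}.$$
Since $2\alpha+2m+1>3$, we have $d^3/n\to0$. Let the columns of $U$ be an orthonormal basis of $S\mathcal H'$. By (2.4), $U$ satisfies the hypotheses of Lemma 5, and for $h\in\mathcal H'$,
$$\|h\|_\theta^2\asymp\frac{d^{a-1}}n|Sh|^2,\qquad\sum_\nu\lambda_\nu^{-\alpha/m}\langle h,e_\nu\rangle^2\asymp\frac{d^{2\alpha+2m}}n|Sh|^2. \tag{4.4}$$
The constants in (4.4) do not depend on $t$. Choose $c_3$, independently of $t$, so that every $h\in\mathcal H'$ with $|Sh|^2\le td$ lies in $F_\alpha(R/2)$.

For (a), take $t=1$ and consider the $h\in\mathcal H'$ with $Sh=Ux$, $x\in[-1,1]^d$. Projecting an estimator on $\mathcal H'$ does not increase its error. The problem is then to estimate $d$ normal means, each in $[-1,1]$, and this has minimax risk at least $cd$. Now (4.4) gives (a).

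For (b), let $P_{n,t}$ be the law given by Lemma 5, or the standard normal law if $n$ is too small for that lemma. Put $P_n=\sum_{t\ge1}2^{-t}P_{n,t}$. Since $\mathcal G_k$ is closed under mixtures, $P_n\in\mathcal G_k$.

Suppose that, with independent errors, the risk of $\delta_n$ on $F_\alpha(R)$ is at most $M\rho_\alpha$, where $M\ge1$. Define $h_\omega\in\mathcal H'$ by $Sh_\omega=\sqrt{td}\,U\omega$. By (4.4), for large $n$,
$$\|h_\omega\|_\theta^2\ge c\,t^{1-a/(2\alpha+2m+1)}\rho_\alpha,$$
with $c$ independent of $t$. The exponent of $t$ is positive. We can therefore fix $t$ so that $\|h_\omega\|_\theta^2\ge9M\rho_\alpha$.

Let $f\in F_\alpha(R/2)$, so that $f+h_\omega\in F_\alpha(R)$. By Markov's inequality, for each $\omega$,
$$\|\delta_n(Sf+Sh_\omega+\xi)-f-h_\omega\|_\theta^2\le4M\rho_\alpha$$
with probability at least $\frac34$. By the triangle inequality, the set
$$B=\{x:\|\delta_n(Sf+x)-f\|_\theta^2\ge\rho_\alpha\}$$
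has $P^*(B)\ge\frac34$. Thus $P^*(B\cap\mathcal E)\ge\frac12$, and $P_n(B)\ge2^{-t-1}cd^{-j}\ge c'd_\alpha^{-j}$. ∎

Call an estimator *of optimal order for $\beta$* if, for every $R$, its maximum mean square error over $F_\beta(R)$ and $\mathcal G_k$ is $O(\rho_\beta)$. Theorem 3(a), together with Theorem 1(b) for $N=\lceil d_\beta\rceil$, shows that $\rho_\beta$ is the minimax order for every $k\ge2$.

**Corollary 1.** *Suppose (1)–(3) hold and $0<\alpha<\beta$. Among estimators of optimal order for $\alpha$, the least order of the maximum mean square error over $F_\beta(R)$ and $\mathcal G_k$ is*
$$\rho_\beta+\rho_\alpha d_\alpha^{-j}.$$
*It is attained by $\hat f_N$ with $N=\lceil d_\alpha\rceil$, for all $\beta>\alpha$ in family II and for $\alpha<\beta\le m$ in family I. An estimator of optimal order for both $\alpha$ and $\beta$ exists if and only if*
$$\Big\lfloor\frac k4\Big\rfloor\ge\frac{2a(\beta-\alpha)}{2\beta+2m+1}. \tag{4.5}$$

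**Proof.** The lower bound follows from Theorem 3(a) for $\beta$ and Theorem 3(b) at $f=0$. The upper bound is Theorem 1(b). Condition (4.5) says that $d_\alpha^{a-j}\le d_\beta^a$. ∎

**Corollary 2.** *Suppose (1)–(3) hold.*

(a) *An estimator of optimal order for all $\beta>0$ exists if and only if $k\ge4\lceil a\rceil$. For the error in $f$, this reads $k\ge4\lceil2m+1\rceil$.*

(b) *Let $\theta=0$. For $0<\beta\le m$, the maximum mean square error of $f_{\hat\lambda}$ over $F_\beta(R)$ and $\mathcal G_k$ is of exact order $\rho_\beta+n^{2m-j}$. For any given $f\in\mathcal H$, $\sup_{\mathcal G_k}E\|f_{\hat\lambda}-f\|^2\to0$ if and only if $j>2m$.*

(c) *Let $\theta=0$ and let $m$ be an integer. An estimator of optimal order for all $\beta\in(0,m]$ exists if and only if $k\ge4m+4$. In that case $\hat f_N$ in family I, with $N=\lceil n^{1/(2m+1)}\rceil$, is such an estimator.*

**Proof.** For necessity in (a), let $\beta\to\infty$ in (4.5). For sufficiency, use Theorem 1(b) in family II with $N=\lfloor c_0n\rfloor$.

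Part (b) combines Theorems 1, 2 and 3(a).

For (c), take $\beta=m$ and let $\alpha\to0$ in (4.5). This gives $j\ge m+m/(4m+1)$, that is, $j\ge m+1$. Under this condition $N^{a-j}\le Cd_m^a\le Cd_\beta^a$ for all $\beta\le m$, and Theorem 1(b) applies. ∎

Thus a lower bound of order $n^{-2m/(2m+1)}$ on $\lambda$ reduces the independence which Wahba's method needs from $8m+4$ to $4m+4$. On the range $0<\beta\le m$, no method needs less.

## 5. Generalizations.

Normality plays no part in Theorem 1. Its proof uses only that the errors are white noise and, when $j\ge1$, satisfy (3.7). This is so whenever their joint moments up to order $4j$ are those of independent variables with mean $0$, variance $1$ and bounded moments of that order. The corollaries therefore hold for any class of such errors which contains $\mathcal G_k$ and has a common moment bound.

The error laws in Theorems 2 and 3 depend on $n$. The thresholds are unchanged if the errors must be the first $n$ terms of one infinite $k$-wise independent normal sequence. To see this, put $n_0=0$ and $n_l=2^{4^l}$ for $l\ge1$. Take the law constructed for $n=n_l$, mix it equally with the standard normal law, and use its marginal for the errors with $n_{l-1}<i\le n_l$. Make these blocks independent. The resulting sequence is $k$-wise independent and has normal marginals.

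In the proof of Theorem 2, replacing the first $n_{l-1}$ errors changes each quadratic form of bounded norm by $o_P(n)$. That theorem therefore holds along $\{n_l\}$.

For Theorem 3(b), the law of the first $n_{l-1}$ errors dominates $2^{1-l}$ times the standard normal law. The corresponding coordinates of $\sqrt{td}\,U\omega$ have squared length at most $C_0tn_{l-1}d^2/n\to0$. Setting them to zero thus changes $P^*$ by $o(1)$ in total variation. It follows that the set $B$ has probability at least $c2^{-l}d^{-j}(P^*(B)-\frac14-o(1))$. So Theorem 3(b) holds along $\{n_l\}$ with an extra factor $2^{-l}\asymp(\log n)^{-1/2}$. This factor is harmless, because the loss when (4.5) fails is a power of $n$.

Finally, the thresholds concern mean square error, which is the criterion in (1.2). If only a rate in probability is wanted, Theorem 1(a) shows, under its hypotheses, that $k=4$ is enough for every $m$.
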